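# A Short Proof That the Implicit Bias of Structured State Space Models Can Be Poisoned With Clean Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding a correctly labeled example to a training set can make gradient flow generalize worse. Slutzky, Alexander, Razin and Cohen proved this for structured state space models (SSMs) with a low dimensional teacher. Their proof follows trajectories into and out of a saddle point, and uses a non-resonance linearization theorem to bound the time spent there. In this paper, we give a short proof that uses only calculus and compactness. A single inequality shows that the poisoned gradient flow converges to zero loss, and that the relative gaps between diagonal entries of the state transition matrix change by at most a constant factor, however small the initialization. The theorem follows in a few lines. The argument also covers a wider range of parameters, and gives an error bound independent of the dimension and a scale invariant set of initializations.

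## 1 Introduction

When many parameter settings fit the training data, the optimization algorithm decides which one is learned. This preference is known as *implicit bias*, and it is a leading explanation for generalization in overparameterized models.

*Structured state space models* (*SSMs*) are the linear recurrent layers in architectures such as S4 [10] and Mamba [9]. Cohen-Karlik et al. [3] showed that their implicit bias can recover a low dimensional teacher from infinitely many training sequences. Slutzky et al. [18] discovered that with finite data this bias is fragile. In their main theorem, a student SSM generalizes when trained on one sequence, and ceases to generalize when a second sequence, labeled by the same teacher, is added. This is an instance of *clean-label poisoning* [17].

The proof in [18], which is the only one we know of, is long. It compares the poisoned trajectory to a reference trajectory whose two largest entries are equal. Both pass near a saddle point, where they can separate exponentially fast. The proof therefore locates the saddle, computes its spectrum, rules out resonances, and applies Sell's smooth linearization theorem [16] to bound the escape time. It then establishes Polyak–Łojasiewicz inequalities, accumulates the divergence over three phases, and reconciles competing constraints on the initialization.

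In this paper, we prove the same theorem without any of these steps. Our starting point is that near the saddle all gaps between entries grow at almost the same rate, so their *ratios* are insensitive to the escape time. We make this precise with one monotone quantity: the spread of the entries, discounted by an exponential of the residual norm. Its monotonicity gives both convergence to zero loss and control of the ratios. Hence two leading entries that start nearly tied end nearly tied, which rules out generalization.

Section 3 states the results. Appendices C to E contain the complete proof, which uses no result from [18]. Appendix A credits the ideas we borrow.

## 2 Preliminaries

### 2.1 Notation

Vectors are written in boldface, and $\|\cdot\|$ is the Euclidean norm. We write $\mathbf 1$ for the all-ones vector and $\mathbf e_i$ for the $i$'th standard basis vector. Sums over $j$ run from $1$ to $d$ unless indicated otherwise. A dot denotes differentiation with respect to time.

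We use three textbook facts about ordinary differential equations. A polynomial system has a unique local solution through every point. A solution that stays bounded exists for all $t\ge0$. A scalar solution of $\dot z=c(t)z$, with $c$ continuous, keeps its sign.

### 2.2 Structured State Space Models (SSMs)

A (diagonal) SSM of dimension $d$ consists of a diagonal matrix $A\in\mathbb R^{d\times d}$, a column $B\in\mathbb R^{d\times1}$ and a row $C\in\mathbb R^{1\times d}$. It maps a sequence $\mathbf x\in\mathbb R^k$ to the scalar $\sum_{m=0}^{k-1}CA^mB\,x_{k-m}$. The sequence $(CA^mB)_{m\ge0}$ is its *impulse response*.

### 2.3 Teacher-Student Setting

We work in the setting of Theorem 1 in [18]. The *teacher* is
$$
A^*=\mathrm{Diag}(1,0),\qquad C^*=(B^*)^\top=\big(1,\ \sqrt{d-1}\,\big),
$$
and has impulse response $(d,1,1,\dots)$. The *student* has fixed $B=\mathbf 1$ and $C=\mathbf 1^\top$, and learns $A=\mathrm{Diag}(\mathbf a)$ with $\mathbf a\in\mathbb R^d$. Its impulse response is $(d,\sum_ja_j,\sum_ja_j^2,\dots)$.

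**Definition 1.** The *generalization error over sequence length $k$* is the largest discrepancy among the first $k$ elements of the two impulse responses. That is, $\mathrm{Gen}_1=0$, and for $k\ge2$,
$$
\mathrm{Gen}_k(\mathbf a)=\max_{1\le m\le k-1}\Big|1-\sum\nolimits_ja_j^m\Big| .
$$
In particular, $\mathrm{Gen}_k$ is non-decreasing in $k$.

Throughout, the training sequence length $\kappa\ge5$ is odd and $d\ge3$. We set $p:=\kappa-1$, an even number, and
$$
u:=1-\sum\nolimits_ja_j^p,\qquad v:=1-\sum\nolimits_ja_j,\qquad r:=\sqrt{u^2+v^2}.
$$
The teacher gives the label $1$ to both $\mathbf x=\mathbf e_1\in\mathbb R^\kappa$ and $\mathbf x^\dagger=\mathbf e_{\kappa-1}\in\mathbb R^\kappa$. The student's residuals on these sequences are $u$ and $v$, respectively. The mean square loss is therefore $\ell=u^2$ when training on $\mathbf x$ alone, and $\ell^\dagger=r^2/2$ when $\mathbf x^\dagger$ is added. The corresponding gradient flows are the *clean flow*
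$$
\dot a_j=2p\,u\,a_j^{p-1}, \tag{1}
$$
and the *poisoned flow*
$$
\dot a_j=p\,u\,a_j^{p-1}+v. \tag{2}
$$
We initialize in
$$
\mathcal D:=\{\mathbf a\in\mathbb R^d:\ 1/d>a_1>a_2>\dots>a_d>0\}.
$$
On $\mathcal D$ we have $0<u,v<1$, and hence $0<r<2$.

## 3 Theoretical Analysis

### 3.1 Dynamical Characterization

For a vector $\mathbf a$ with strictly decreasing entries, define its *spread* and its *relative gaps* by
$$
\sigma(\mathbf a):=a_1-a_d,\qquad \rho_{ij}(\mathbf a):=\frac{a_i-a_j}{a_1-a_d}\quad(i<j).
$$
Proposition 1 says that the poisoned flow preserves relative gaps up to a factor that does not depend on the initialization.

**Proposition 1.** *There exists $\mu\ge1$, depending only on $\kappa$ and $d$, such that the following holds. From any $\mathbf a(0)\in\mathcal D$, the poisoned flow converges to a point $\mathbf b$ with $\ell^\dagger(\mathbf b)=0$ and $b_1>\dots>b_d$, and for all $i<j$,*
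$$
\mu^{-1}\rho_{ij}(\mathbf a(0))\le\rho_{ij}(\mathbf b)\le\mu\,\rho_{ij}(\mathbf a(0)).
$$

*Proof sketch (proof in Appendix C).* A compactness argument gives a constant $\lambda$ for which $\psi:=\sigma e^{-\lambda r}$ satisfies $\dot\psi\ge r\psi/\lambda$. Since $\psi$ is bounded, $\int r\,dt$ is finite and $\int r\sigma\,dt$ is bounded uniformly over $\mathcal D$. The first integral controls the length of the trajectory, and the second controls the change in $\ln\rho_{ij}$. ∎

#### 3.1.1 Interpretation

**The potential.** The loss decreases slowly near the saddle point, but the spread grows there. Elsewhere the spread might shrink, but the loss decreases fast enough to compensate. The potential $\psi$ combines the two effects, so the trajectory need not be divided into phases.

**The escape time.** The logarithmic growth rates of any two gaps differ by $O(r\sigma)$. A trajectory may linger near the saddle for a long time, but only while $\sigma$ is tiny, and such a period barely affects relative gaps.

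### 3.2 Clean-Label Poisoning

Under the clean flow, by contrast, any fixed relative lead of the first entry becomes decisive as the initialization shrinks.

**Proposition 2.** *Let $\mathbf a(0)\in\mathcal D$ and $\gamma:=1-a_2(0)/a_1(0)$. The clean flow converges to a point $\mathbf b$ with $\ell(\mathbf b)=0$, and $\mathrm{Gen}_k(\mathbf b)\le kd\,a_1(0)/\gamma$ for every $k$.*

*Proof sketch (proof in Appendix D).* As observed in [18], the differences $a_j^{2-p}-a_1^{2-p}$ are conserved. This keeps all entries except the first below $a_1(0)/\gamma$. ∎

Combining the two propositions gives the main theorem.

**Theorem 1.** *Let $\kappa\ge5$ be odd, $d\ge3$, $k\ge\kappa+1$ and $\epsilon>0$. Every neighborhood of the origin in $\mathbb R^d$ contains a non-empty open set $\mathcal I$ such that, from any initialization in $\mathcal I$:*

- *the clean flow converges to a point with zero training loss, whose generalization errors over lengths $1,\dots,k$ are at most $\epsilon$; and*
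- *the poisoned flow converges to a point with zero training loss, whose generalization error over length $k$ is at least $1-0.6^{1/(\kappa-1)}$.*

*Proof sketch (proof in Appendix E).* Choose $a_1-a_2$ to be a small fixed fraction of $a_1$, and choose $a_d<a_1/2$. Proposition 2 gives the first claim once $a_1$ is small. By Proposition 1, the poisoned limit $\mathbf b$ has $b_2$ close to $b_1$. Since $\sum_jb_j^p=1$, this forces $b_1^p\le0.6$, and then $\sum_jb_j^{p+1}\le b_1\le0.6^{1/p}$. ∎

Theorem 1 contains Theorem 1 of [18]. The latter assumes odd $\kappa\ge7$, $d\ge8$ and $k\ge\kappa+2$, and has the smaller lower bound $\min\{0.1,\ (9d)^{-1}(1-0.6^{1/(\kappa-1)})\}$. Appendix B records further consequences of the proof.

## 4 Limitations

Like the theorem of [18], our result concerns a specific teacher, fixed $B$ and $C$, odd $\kappa$, and two specific training sequences. The constant $\mu$ comes from compactness, so we have no explicit lower bound on the volume of $\mathcal I$. We also give no bound on convergence time.

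## 5 Conclusion

Clean-label poisoning of SSMs follows from a contrast between two flows. The clean flow amplifies a small relative lead until one entry dominates, whereas the poisoned flow distorts relative gaps by only a bounded factor. One potential function establishes the latter fact. It would be interesting to know whether a similar potential exists for larger training sets, or when $B$ and $C$ are learned.

## References

[1] E. M. Achour, U. L. Hryniewicz and M. Westdickenberg. Avoidance of non-strict saddle points by blow-up. arXiv:2511.23268.

[2] S. Arora, N. Cohen, W. Hu and Y. Luo. Implicit regularization in deep matrix factorization. *NeurIPS*, 2019.

[3] E. Cohen-Karlik, I. Menuhin-Gruman, R. Giryes, N. Cohen and A. Globerson. Learning low dimensional state spaces with overparameterized recurrent neural nets. *ICLR*, 2023.

[4] G. Debreu. Definite and semidefinite quadratic forms. *Econometrica* 20, 1952.

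[5] A. Denjoy. Sur les courbes définies par les équations différentielles à la surface du tore. *J. Math. Pures Appl.* 11, 1932.

[6] R. Dixit, M. Gürbüzbalaban and W. U. Bajwa. Exit time analysis for approximations of gradient descent trajectories around saddle points. arXiv:2006.01106.

[7] P. Finsler. Über das Vorkommen definiter und semidefiniter Formen in Scharen quadratischer Formen. *Comment. Math. Helv.* 9, 1937.

[8] D. Gissin, S. Shalev-Shwartz and A. Daniely. The implicit bias of depth: How incremental learning drives generalization. *ICLR*, 2020.

[9] A. Gu and T. Dao. Mamba: Linear-time sequence modeling with selective state spaces. arXiv:2312.00752.

[10] A. Gu, K. Goel and C. Ré. Efficiently modeling long sequences with structured state spaces. *ICLR*, 2022.

[11] C. Josz. Global convergence of the gradient method for functions definable in o-minimal structures. arXiv:2303.03534.

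[12] A. Kamber and R. Parhi. Large learning rates impair length generalization. arXiv:2611.35584.

[13] G. Katzhendler, G. Yehudai and G. Vardi. Implicit bias in state space models and linear autoregressive training. arXiv:2611.10237.

[14] K. Kurdyka. On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier* 48, 1998.

[15] S. Łojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria 1982–1983*, Bologna, 1984.

[16] G. R. Sell. Smooth linearization near a fixed point. *Amer. J. Math.* 107, 1985.

[17] A. Shafahi, W. R. Huang, M. Najibi, O. Suciu, C. Studer, T. Dumitras and T. Goldstein. Poison frogs! Targeted clean-label poisoning attacks on neural networks. *NeurIPS*, 2018.

[18] Y. Slutzky, Y. Alexander, N. Razin and N. Cohen. The implicit bias of structured state space models can be poisoned with clean labels. *NeurIPS*, 2025. arXiv:2410.10473.

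## Appendix A. Related Work

The closest work is [18], and several of its ideas remain in our proof. These are the near tie between the two leading entries, the conserved quantity of the clean flow, the preservation of the order of entries, and the comparison of an even power sum with an odd one (including the threshold $0.6$). Lemma 1 below also extends their observation that critical points of positive loss have equal entries. Proposition 2 is a condensed form of their analysis of the clean flow, and similar conserved quantities appear in work on deep linear models [2, 8]. Our contribution is Proposition 1 and its potential function, which replace their entire analysis of the poisoned flow.

The proof of Proposition 1 adapts three classical devices. Adding a large multiple of a non-negative function to obtain positivity on a compact set is the argument behind the Finsler–Debreu lemma [7, 4]. Differentiating a root of the loss to control a gradient trajectory goes back to Łojasiewicz [15]; see [14, 11] for uniform length bounds. Bounding the distortion of ratios by accumulated interval lengths is familiar from Denjoy's work [5]. We do not invoke any theorem from these works.

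Trajectories near saddle points have also been studied through exit times [6] and through blow-up [1]. The latter likewise separates the size of a deviation from its direction. Recent work on the implicit bias of linear recurrent models treats classification with exponential loss [13] and the effect of the learning rate on length generalization [12].

## Appendix B. Extensions of Theorem 1

The following observations are not needed for Theorem 1. The first two refer to the set $\mathcal I_\alpha$ constructed in Appendix E.

**Scale invariant initializations.** The set $\mathcal I_\alpha$ is the intersection of a fixed open cone with $\{a_1<\alpha\}$. It therefore occupies a positive fraction of the cube $(-\alpha,\alpha)^d$ that depends only on $\kappa$ and $d$. The construction in [18] requires $1-a_2/a_1=O(a_1)$, so its fraction vanishes as $\alpha\to0$.

**An absolute lower bound.** For initializations in $\mathcal I_\alpha$, the poisoned limit $\mathbf b$ satisfies $\mathrm{Gen}_{\kappa+1}(\mathbf b)>1/4$.

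Indeed, suppose first that $b_j^p\le0.6$ for all $j$. Since $p\ge4$, we have $b_j^{p-2}\le\sqrt{0.6}$. Thus $1=\sum_jb_j^p\le\sqrt{0.6}\sum_jb_j^2$, and $\sum_jb_j^2>5/4$. Otherwise $b_i^p>0.6$ for some $i$. Then $b_i<0$, because $b_i\le b_1$ and $b_1^p\le0.6$ by (7). Hence $\sum_jb_j^{p+1}\le\sum_{j\ne i}b_j^p<0.4$.

**Generic positive directions.** Let $\mathbf z$ be any vector with distinct positive entries, and initialize at $\alpha\mathbf z$. As $\alpha\to0^+$, the error $\mathrm{Gen}_{\kappa+1}$ of the clean limit tends to zero, while that of the poisoned limit stays bounded away from zero.

By symmetry we may assume $z_1>\dots>z_d$, and the first claim is Proposition 2. If the second claim failed, the poisoned limits would have an accumulation point $\mathbf b$ with non-increasing entries and $\sum_jb_j^p=\sum_jb_j^{p+1}=1$. Since $\sum_jb_j^{p+1}\le b_1$, this forces $\mathbf b=\mathbf e_1$. But Proposition 1 gives $b_2-b_d\ge\mu^{-1}\rho_{2d}(\mathbf z)(b_1-b_d)$, which $\mathbf e_1$ violates.

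## Appendix C. Proof of Proposition 1 (Dynamical Characterization)

Let $q(x,y):=\sum_{m=0}^{p-2}x^my^{p-2-m}$, so that
$$
x^{p-1}-y^{p-1}=(x-y)\,q(x,y),\qquad q(s,s)=(p-1)s^{p-2}.
$$
If $r(\mathbf a)\le2$ then $\sum_ja_j^p\le3$. Since $p$ is even, the set $\{r\le2\}$ is a compact subset of $[-2,2]^d$.

**Lemma 1.** *There exists $\lambda>0$, depending only on $p$ and $d$, such that whenever $0<r(\mathbf a)\le2$,*
$$
p\,u\,q(a_1,a_d)+\lambda\,\frac{\|\nabla\ell^\dagger(\mathbf a)\|^2}{r}\ \ge\ \frac r\lambda . \tag{3}
$$

*Proof.* Consider the compact set
$$
\mathcal X:=\{(\mathbf a,\boldsymbol\theta)\in\mathbb R^d\times\mathbb R^2:\ r\le2,\ \ \|\boldsymbol\theta\|=1,\ \ (u,v)=r\boldsymbol\theta\},
$$
and on it the continuous functions
$$
f:=p\,\theta_1\,q(a_1,a_d),\qquad g:=\sum\nolimits_j\big(p\,\theta_1a_j^{p-1}+\theta_2\big)^2\ \ge0 .
$$

We claim that $f>0$ wherever $g=0$. Suppose $g=0$. Then $\theta_1\ne0$, as otherwise $\theta_2=0$ too. Since $p-1$ is odd, all entries of $\mathbf a$ equal a common value $s$, and $\theta_2=-p\,\theta_1s^{p-1}$.

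- If $s=0$ then $\theta_2=0$, contradicting $r\theta_2=v=1$.
- If $\theta_1<0$ then $s(1-ds)=sv=-p\,r\,\theta_1s^p\ge0$. This gives $0\le s\le1/d$, and so $u=1-ds^p>0$, contradicting $u=r\theta_1\le0$.

Hence $s\neq0$ and $\theta_1>0$, so $f=p(p-1)\theta_1s^{p-2}>0$, as claimed.

It follows that the relatively open sets $\{f+ng>1/n\}$, $n=1,2,\dots$, cover $\mathcal X$. They increase with $n$, so by compactness $f+\lambda g>1/\lambda$ on all of $\mathcal X$ for some $\lambda>0$. Given $\mathbf a$ with $0<r\le2$, take $\boldsymbol\theta=(u,v)/r$. Then $g=\|\nabla\ell^\dagger(\mathbf a)\|^2/r^2$ by (2), and multiplying by $r$ gives (3). ∎

*Proof of Proposition 1.* Along the poisoned flow, $\frac d{dt}(r^2/2)=-\|\nabla\ell^\dagger\|^2$. The trajectory therefore stays in $\{r\le2\}$ and exists for all $t\ge0$. Points with $r=0$ are equilibria, so by uniqueness $r>0$ at all times, and $\dot r=-\|\nabla\ell^\dagger\|^2/r$.

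Subtracting two instances of (2) gives
$$
\frac d{dt}(a_i-a_j)=p\,u\,q(a_i,a_j)\,(a_i-a_j). \tag{4}
$$
Hence $a_1>\dots>a_d$ at all times, and $0<\sigma\le4$.

*The potential.* Let $\psi:=\sigma e^{-\lambda r}\in(0,4]$. By (4) and Lemma 1,
$$
\frac{\dot\psi}{\psi}=p\,u\,q(a_1,a_d)+\lambda\,\frac{\|\nabla\ell^\dagger\|^2}{r}\ \ge\ \frac r\lambda .
$$
Thus $\psi$ is increasing, and
$$
\int_0^\infty r\,\psi\,dt\le\lambda\int_0^\infty\dot\psi\,dt\le4\lambda. \tag{5}
$$

*Convergence.* Since $\psi\ge\psi(0)>0$, (5) shows that $r$ is integrable on $[0,\infty)$. By (2), $|\dot a_j|\le(p\,2^{p-1}+1)\,r$, so $\mathbf a(t)$ converges to some $\mathbf b$. Being integrable and convergent, $r$ tends to zero, so $\ell^\dagger(\mathbf b)=0$. Also, $b_1-b_d\ge\psi(0)>0$, because $\sigma\ge\psi$.

*Relative gaps.* Let $\tau$ be a Lipschitz constant of the polynomial $q$ on $[-2,2]^2$, with respect to the maximum norm. Any two entries of $\mathbf a$ differ by at most $\sigma$, and $\sigma\le e^{2\lambda}\psi$. Therefore, by (4),
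$$
\Big|\frac d{dt}\ln\rho_{ij}\Big|=p\,|u|\,\big|q(a_i,a_j)-q(a_1,a_d)\big|\le p\,\tau\,r\,\sigma\le p\,\tau\,e^{2\lambda}\,r\,\psi .
$$
Integrating and using (5) gives the claimed bounds with $\mu:=\exp(4p\tau\lambda e^{2\lambda})$. In particular $\rho_{ij}(\mathbf b)>0$ for all $i<j$, so $b_1>\dots>b_d$. ∎

## Appendix D. Proof of Proposition 2 (Generalization)

The loss $u^2$ does not increase along the clean flow, so the trajectory is bounded and exists for all $t\ge0$. By (1),
$$
\dot a_j=\big(2p\,u\,a_j^{p-2}\big)\,a_j,\qquad \dot u=-\Big(2p^2\sum\nolimits_ja_j^{2p-2}\Big)\,u .
$$
Hence $u$ and all the $a_j$ stay positive. The entries therefore increase and remain below $1$, so they converge to some $\mathbf b\in(0,1]^d$. Moreover, $\dot u\le-2p^2a_1(0)^{2p-2}u$. Thus $u\to0$, that is, $\sum_jb_j^p=1$ and $\ell(\mathbf b)=0$.

The derivative $\frac d{dt}a_j^{2-p}=-2p(p-2)u$ does not depend on $j$. For $j\ge2$ we have $a_j(0)\le(1-\gamma)a_1(0)$, and so
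$$
b_j^{2-p}\ \ge\ b_j^{2-p}-b_1^{2-p}=a_j(0)^{2-p}-a_1(0)^{2-p}\ \ge\ \big((1-\gamma)^{2-p}-1\big)\,a_1(0)^{2-p}\ \ge\ \gamma\,a_1(0)^{2-p}.
$$
It follows that $b_j\le\gamma^{-1/(p-2)}a_1(0)\le\beta$ for $j\ge2$, where $\beta:=a_1(0)/\gamma$. Consequently $1-b_1\le1-b_1^p=\sum_{j\ge2}b_j^p\le d\beta$. For $1\le m\le k-1$ we conclude that
$$
\Big|1-\sum\nolimits_jb_j^m\Big|\le m(1-b_1)+\sum\nolimits_{j\ge2}b_j\le kd\beta . \qquad ∎
$$

## Appendix E. Proof of Theorem 1 (Clean-Label Poisoning)

Let $\mu$ be as in Proposition 1, and set $\eta:=1/(40p\mu)$. Choose $0<\alpha\le\min\{1/d,\ \epsilon\eta/(kd)\}$ so small that $(0,\alpha)^d$ lies in the given neighborhood of the origin. We take $\mathcal I$ to be
$$
\mathcal I_\alpha:=\big\{\mathbf a:\ \alpha>a_1>\dots>a_d>0,\quad \eta a_1<a_1-a_2<2\eta a_1,\quad a_d<a_1/2\big\}. \tag{6}
$$
This set is open and contained in $\mathcal D$, and it is non-empty because $d\ge3$. Let $\mathbf a(0)\in\mathcal I_\alpha$.

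*Clean flow.* Proposition 2 applies with $\gamma>\eta$. The flow converges to a point with zero loss, whose errors over lengths $1,\dots,k$ are at most $kd\alpha/\eta\le\epsilon$.

*Poisoned flow.* By Proposition 1, the flow converges to a point $\mathbf b$ with zero loss and decreasing entries. In particular $\sum_jb_j^p=1$, so $\mathbf b\in[-1,1]^d$. By (6) we have $\rho_{12}(\mathbf a(0))<4\eta$, and hence
$$
b_1-b_2=\rho_{12}(\mathbf b)\,(b_1-b_d)\le4\eta\mu\cdot2=\frac1{5p}.
$$
The function $x\mapsto x^p$ is $p$-Lipschitz on $[-1,1]$, so $b_1^p-b_2^p\le0.2$. Adding the inequality $b_1^p+b_2^p\le1$ gives
$$
b_1^p\le0.6 . \tag{7}
$$
Finally, $b_j\le b_1$ and $b_j^p\ge0$ for all $j$, so
$$
\sum\nolimits_jb_j^{p+1}\le b_1\sum\nolimits_jb_j^p=b_1\le0.6^{1/p}.
$$
Since $p+1=\kappa\le k-1$, we obtain $\mathrm{Gen}_k(\mathbf b)\ge1-0.6^{1/(\kappa-1)}$. ∎
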